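# On the Recovery Threshold of Untuned Mismatched Data Detection in Large MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon, Maleki, and Studer showed that approximate message passing (AMP) with a clipping denoiser has a unique state-evolution fixed point at every noise level for system ratios up to $(1-1/M)^{-1}$. Their setting is equally likely $M$-PAM or $M^2$-QAM symbols over large i.i.d. Gaussian channels. We determine how far this threshold can be raised by other fixed Lipschitz denoisers that, like clipping, leave the constellation points unchanged. Write the threshold as $(1-\Delta/M)^{-1}$, so that clipping has $\Delta=1$. If real and imaginary parts are denoised separately, the best $\Delta$ lies strictly between $1$ and $17/16$ for every even $M$. If they are denoised jointly, the best $\Delta$ is unbounded, even though the two parts are independent: it equals $(C_2+o(1))(\log\log M)^{1/4}$ as $M\to\infty$, with an explicit constant $C_2\approx0.711$. The exponent comes from the density of sums of two squares. We also obtain sharp asymptotics for every larger fixed block size.

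## I. Introduction

The receiver of a multiple-input multiple-output (MIMO) system estimates a data vector $\mathbf s_0$ from $\mathbf y=\mathbf H\mathbf s_0+\mathbf n$. We assume that the $M_{\rm R}\times M_{\rm T}$ matrix $\mathbf H$ has i.i.d. Gaussian entries of variance $1/M_{\rm R}$ and that $\mathbf n$ is white Gaussian noise. The entries of $\mathbf s_0$ are independent and uniform on $M$-PAM (real case) or $M^2$-QAM (complex case), with $M$ even. We work in the large-system limit, where $M_{\rm T}\to\infty$ at a fixed system ratio $\beta=M_{\rm T}/M_{\rm R}$.

The large MIMO AMP (LAMA) detector [3] uses a posterior mean that is retuned in each iteration. To simplify hardware, Jeon, Maleki, and Studer [1] replaced it with a single fixed function, clipping to the convex hull of the constellation. They proved that the resulting algorithm, SM-LAMA, has *minimum recovery threshold* (MRT) $(1-1/M)^{-1}$ [1, Lem. 6]. Below the MRT, state evolution has one fixed point whatever the noise level. For QPSK, 16-QAM, and 64-QAM, this threshold exceeds the MRT of LAMA itself [3, Tbl. I]. Matching the prior therefore does not maximize the MRT, and one may ask whether another fixed denoiser does much better than clipping.

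### A. Contributions

We answer this question for all Lipschitz denoisers that map each constellation point to itself. Write the MRT as $(1-\Delta/M)^{-1}$.

- For scalar denoisers, the best $\Delta$ lies in $(1,17/16)$ for every $M$ (Theorem 1). Clipping is never optimal, but its value of $\Delta$ cannot be raised by $6.25\%$.
- For denoisers acting on a fixed number $d\ge2$ of real coordinates, we give a construction and a converse that agree to leading order as $M\to\infty$ (Theorem 2). The best $\Delta$ grows like $(\log\log M)^{1/4}$ for $d=2$ and like $(\log\log M)^{1/2}$ for $d\ge3$.

In particular, the reduction of QAM to PAM, which is exact for the detectors in [1, Lem. 4, Cor. 7], fails for the optimal fixed denoiser when $M$ is large.

### B. Relevant prior art

The MRT was introduced in [3]. The value $(1-1/M)^{-1}$ from [1], [2] is the best we know of for a fixed denoiser in our class. It is also the threshold of the box relaxation [4], [5]. The only earlier upper bound we know of is the exact recovery threshold of LAMA, computed numerically in [3]; see Section IV. Celentano and Montanari [6] proved error lower bounds for convex penalties. We assume neither convexity nor monotonicity. AMP with discontinuous denoisers, which we do not cover, is analyzed in [7].

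Our tools for $d\ge2$ come from Müntz–Szász theory. Lemma 4 adapts classical Blaschke-product arguments. It is related to Müntz–Jackson theorems [11], to Remez-type and infinite–finite range inequalities [12], [13], and to the growth of Müntz coefficients [14]. The weight in the proof of Theorem 1 is in the spirit of the moment method for controlling the heat equation [15], in particular under positivity constraints [16].

### C. Notation

We write $\phi_t$ for the density of $\mathcal N(0,t\mathbf I)$. In one dimension, $\phi=\phi_1$ and $Q(x)=\int_x^\infty\phi$. Logarithms are natural. The letter $C$ denotes constants that may change from line to line. These constants, and all $o(\cdot)$ terms as $M\to\infty$, may depend on $d$ and on a parameter $\varepsilon$, but not on the denoiser. Symbols introduced in an appendix are local to it.

## II. Untuned Mismatched AMP

### A. Algorithm and state evolution

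Let $\mathcal A=\{\pm1,\pm3,\dots,\pm\alpha\}$ with $\alpha=M-1$. A *denoiser* is a Lipschitz map $F:\mathbb R^d\to\mathbb R^d$, applied to consecutive blocks of $d$ real coordinates. For QAM, $d=1$ treats real and imaginary parts separately, $d=2$ treats one symbol at a time, and larger even $d$ groups several symbols. The algorithm is

$$
\mathbf z^j=\mathbf s^j+\mathbf H^{\rm H}\mathbf r^j,\qquad \mathbf s^{j+1}=F(\mathbf z^j),\qquad \mathbf r^{j+1}=\mathbf y-\mathbf H\mathbf s^{j+1}+\beta\,\mathbf r^j\langle F'(\mathbf z^j)\rangle ,
$$

where $\langle F'\rangle$ is the average diagonal entry of the Jacobian (the Wirtinger Jacobian in the complex case).

Let $S$ be uniform on $\mathcal A^d$, let $Z\sim\mathcal N(0,\mathbf I_d)$ be independent of $S$, and put $Y=S+\sqrt t\,Z$. The mean-squared error (MSE) function is

$$
\Psi_F(t)=\tfrac1d\,\mathbb E\,|F(Y)-S|^2 .
$$

We measure all variances, including the noise variance $N_0$, per real dimension. In the large-system limit, the decoupled noise variance follows the state evolution $t_{j+1}=N_0+\beta\Psi_F(t_j)$ [8]–[10]. Our theorems concern $\Psi_F$, and we use state evolution only to interpret them.

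### B. Fixed-point analysis

**Definition 1.** A denoiser is *floor-free* if $F(a)=a$ for all $a\in\mathcal A^d$, that is, if $\Psi_F(0)=0$. Its MRT is $\beta^{\min}(F)=1/\sup_{t>0}\Psi_F'(t)$.

Being floor-free is necessary for $t_j\to0$ in a noiseless system. Some such condition is needed, since $F\equiv0$ has a unique fixed point for every $\beta$.

If $\beta<\beta^{\min}(F)$, then $t-\beta\Psi_F(t)$ increases strictly from $0$ to $\infty$, so the fixed point is unique for every $N_0\ge0$. If $F$ is bounded and $\beta>\beta^{\min}(F)$, this function starts at $0$, decreases somewhere, and tends to $\infty$. Uniqueness then fails for some $N_0\ge0$.

**Definition 2.** The *gain* and the *margin* of $F$ are

$$
G_F(t)=M\big(t-\Psi_F(t)\big),\qquad \Delta(F)=\inf_{t>0}G_F'(t).
$$

We write $\Delta_d(M)$ for the supremum of $\Delta(F)$ over floor-free denoisers on $\mathbb R^d$.

With this notation, $\beta^{\min}(F)=(1-\Delta(F)/M)^{-1}$.

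### C. The clipping denoiser

For $d=1$, differentiating under the expectation gives

$$
\Psi_F'(t)=t^{-1/2}\,\mathbb E\big[(F(Y)-S)F'(Y)Z\big]. \tag{1}
$$

For the function $F_{\rm box}$ that clips to $[-\alpha,\alpha]$, this yields

$$
G_{\rm box}'(t)=2\sum_{j=0}^{M-1}\mathbb E\big[Z^2\,\mathbb 1\{Z>2j/\sqrt t\}\big]. \tag{2}
$$

This expression increases strictly from $1$, which recovers the result $\Delta(F_{\rm box})=1$ of [1]. Since $\mathbb E[Z^2\mathbb 1\{Z>1\}]>0.4$, the terms with $2j\le\sqrt t$ also give

$$
G_{\rm box}'(t)\ge0.4\min\{\sqrt t,M\}. \tag{3}
$$

## III. Limits of Untuned Data Detection

### A. Scalar denoisers

The following theorem is proved in Appendix A.

**Theorem 1.** *Let $\kappa=6\pi/7$ and $C_1=1+\pi^2/(8\kappa\sinh\kappa)=1.0623\ldots$. For every even $M\ge2$ and every Lipschitz $F:\mathbb R\to\mathbb R$,*

$$
\sup_{t>0}\Psi_F'(t)\ \ge\ 1-\frac{C_1}{M}-1.13\,\Psi_F(0). \tag{4}
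$$

*Moreover, $1<\Delta_1(M)\le C_1<17/16$.*

The last term of (4) shows that tolerating a small error floor helps only a little. We prove (4) for the average of $\Psi_F'$ against one fixed probability density. The bound therefore also covers QAM denoisers that apply different scalar functions to the real and imaginary parts.

### B. Joint denoisers

Let $\mathcal S_d$ be the set of positive integers that are sums of $d$ integer squares. Define

$$
\lambda_n=\frac{\pi^2n}{2},\qquad T_d(x)=\sum_{n\in\mathcal S_d,\ n\le x}\frac{2}{\lambda_n},\qquad K=\int_{\mathbb R}\frac{\phi^2}{Q}\approx0.903 .
$$

**Theorem 2.** *For every fixed $d\ge2$, as $M\to\infty$,*

$$
\Delta_d(M)=(K+o(1))\sqrt{T_d(\log M)} .
$$

*The lower bound is achieved by bounded, smooth, floor-free denoisers.*

The construction is in Appendix C and the converse is in Appendix D.

Landau [17] proved that $|\mathcal S_2\cap[1,x]|\sim K_{\rm LR}\,x/\sqrt{\log x}$, where $K_{\rm LR}=0.7642\ldots$ is the Landau–Ramanujan constant. By the three- and four-square theorems, $\mathcal S_d$ has density $\rho_3=5/6$ for $d=3$ and $\rho_d=1$ for $d\ge4$. Partial summation gives the following.

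**Corollary 3.** *As $M\to\infty$,*

$$
\Delta_2(M)\sim\frac{K\sqrt{8K_{\rm LR}}}{\pi}\,(\log\log M)^{1/4},\qquad 
\Delta_d(M)\sim\frac{2K\sqrt{\rho_d}}{\pi}\,(\log\log M)^{1/2}\quad(d\ge3\text{ fixed}).
$$

### C. The role of sums of squares

For $n\in\mathcal S_d$, choose $\xi_n\in\mathbb Z^d$ with $|\xi_n|^2=n$, and let $\mathbf 1$ be the all-ones vector. The periodic field

$$
w_n(y)=-\frac{d}{2\pi n}\,\xi_n\sin\big(\pi\xi_n\cdot(y-\mathbf 1)\big)
$$

vanishes on $\mathcal A^d$. By Stein's identity,

$$
\mathbb E\big[\sqrt t\,Z\cdot w_n(Y)\big]=t\,\mathbb E[\operatorname{div}w_n(Y)]=-\tfrac d2\,t\,e^{-\lambda_nt}. \tag{5}
$$

Adding $M^{-1}\sum a_nw_n$ to a denoiser that is close to the identity thus adds about $t\sum a_ne^{-\lambda_nt}$ to the gain. The next lemma, proved in Appendix B, shows that such sums can be shaped freely up to $t\approx\sum2/\lambda_n$ and are negligible afterwards. This range stays bounded for $d=1$ and grows without bound for $d\ge2$.

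**Lemma 4.** *Let $\mu_1,\dots,\mu_m\ge4$ be distinct, let $\mathcal E$ be the real span of the functions $e^{-\mu_jt}$, and put $\tau=\sum_j2/\mu_j$. Write $\|\cdot\|$ for the norm of $L^2(0,\infty)$.*

*(a) If $\psi$ vanishes outside $[0,\tau]$ and has total variation $V$ on $\mathbb R$, its distance from $\mathcal E$ is at most $CV(\sum_j\mu_j^{-3})^{1/6}$, with $C$ absolute.*

*(b) If $f=\sum_jc_je^{-\mu_jt}$, then $|c_j|\le\|f\|\sqrt{2\mu_j}\,\prod_{l\ne j}\frac{\mu_l+\mu_j}{|\mu_l-\mu_j|}$.*

*(c) For $\varepsilon\in(0,1)$ there are $c_\varepsilon,x_\varepsilon>0$, depending only on $\varepsilon$, such that $|f(x)|\le e^{-c_\varepsilon x}\max_{[0,x]}|f|$ for all $f\in\mathcal E$ and all $x\ge\max\{x_\varepsilon,(1+\varepsilon)\tau\}$.*

## IV. Numerical Comparison

Let $\operatorname{mmse}(t)$ be the minimum MSE per real dimension. Every floor-free denoiser satisfies $\operatorname{mmse}(t)\le\Psi_F(t)\le t/\beta^{\min}(F)$. Its MRT is therefore at most LAMA's exact recovery threshold (ERT), $\inf_{t>0}t/\operatorname{mmse}(t)$. The table compares this bound with Theorem 1.

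| Constellation | MRT of LAMA [3] | MRT of clipping [1] | Scalar upper bound (Thm. 1) | ERT of LAMA [3] |
|---|---|---|---|---|
| QPSK | 1.4752 | 2.0000 | 2.1330 | 2.0855 |
| 16-QAM | 0.9830 | 1.3333 | 1.3617 | 1.3629 |
| 64-QAM | 0.8424 | 1.1429 | 1.1532 | 1.1573 |

Theorem 1 is already the stronger bound for 16-QAM. The ERT cannot bound the margin uniformly in $M$, because it also applies to the joint denoisers of Theorem 2.

The separation between scalar and joint denoisers is asymptotic and grows very slowly. We claim no gain from joint denoising at practical constellation sizes, and we do not claim that our construction is the posterior mean of a prior. The exact value of $\Delta_1(M)$ remains open.

## Appendix A: Proof of Theorem 1

**Step 1: An averaging weight.** Let $c=7/6$, so that $\kappa=\pi/c$, and let $z_j=(2j+1)c-\mathrm i$. Note that $\operatorname{Re}z_j^2>0$. Define

$$
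b(t)=2c\operatorname{Im}\sum_{j\ge0}\frac{z_j\,e^{-z_j^2/(2t)}}{\sqrt{2\pi t^3}}
=\sum_{n\ge1}(-1)^{n+1}\kappa n\sinh(\kappa n)\,e^{-\kappa^2n^2t/2}. \tag{6}
$$

To see that the two series agree, take the Poisson summation identity

$$
\sum_{j\in\mathbb Z}\phi_t\big(x+(2j+1)c\big)=\frac1{2c}\sum_{n\in\mathbb Z}(-1)^ne^{-\kappa^2n^2t/2}\cos(\kappa nx),
$$

whose sides are entire in $x$, and differentiate it at $x=-\mathrm i$.

By (6), $b$ decays exponentially in $1/t$ as $t\to0$, and exponentially in $t$ as $t\to\infty$. For $\omega>0$, the $j$th summand of the first series has Laplace transform $e^{-z_j\omega}$ at $\omega^2/2$. Summing over $j$ gives

$$
\int_0^\infty e^{-\omega^2t/2}\,b(t)\,dt=\frac{c\sin\omega}{\sinh(c\omega)}. \tag{7}
$$

Put $m(t)=\int_t^\infty b(x)x^{-1}dx$. Then $\int_0^\infty m=\int_0^\infty b=1$.

**Step 2: The weight $m$ is positive.** For $t\ge1/3$, the ratio of the absolute values of consecutive terms in the second series of (6) is at most $4\cosh(\kappa)e^{-\kappa^2/2}<0.8$. Hence $b(t)\ge0.2\,\kappa\sinh(\kappa)e^{-\kappa^2t/2}$, which exceeds $0.1$ on $[1/3,1]$. It follows that $m>0$ on $[1/3,\infty)$ and that $m(1/3)>0.1$.

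For $t=1/v\le1/3$, we use the first series:

$$
m(1/v)=m(0)-\sum_{j\ge0}I_j(v),\qquad 
I_j(v)=\frac{2c}{\sqrt{2\pi}}\operatorname{Im}\Big[z_j\int_v^\infty\sqrt w\,e^{-z_j^2w/2}\,dw\Big].
$$

Here

$$
m(0)=\sum_{j\ge0}I_j(0)=2c\sum_{j\ge0}\operatorname{Im}z_j^{-2}=\sum_{j\ge0}\frac{4c^2(2j+1)}{\big((2j+1)^2c^2+1\big)^2}.
$$

The first three terms sum to $1.0918\ldots$, and the rest sum to less than $3\sum_{j\ge3}(2j+1)^{-3}<0.03$. Thus $1.09<m(0)<1.13$.

Rotate the path of integration to $w=v+2x/z_j^2$, $x\ge0$, and apply Jensen's inequality with the weight $e^{-x}$. This gives

$$
|I_j(v)|\le\frac{4c}{\sqrt{2\pi}\,|z_j|}\Big(v+\frac2{|z_j|^2}\Big)^{1/2}e^{-v\operatorname{Re}z_j^2/2}.
$$

For $j\ge1$ the right side is at most $\sqrt{v+1}\,e^{-5jv}$, so $\sum_{j\ge1}|I_j(v)|<10^{-6}$ when $v\ge3$. For $j=0$ it equals

$$
\frac{28}{\sqrt{170\pi}}\Big(v+\frac{72}{85}\Big)^{1/2}e^{-13v/72}.
$$

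This is decreasing for $v\ge5.99$ and equals $1.074\ldots$ at $v=5.99$. Hence $m(1/v)>0.01$ for $v\ge5.99$.

It remains to treat $v\in[3,5.99]$. The derivative $I_0'(v)$ has the sign of $-\sin(cv-\arctan(1/c))$, and on this interval the argument of the sine lies in $(0,2\pi)$. So $I_0$ first decreases and then increases, and its maximum is at an endpoint. Therefore

$$
m(1/v)\ge\min\{m(1/3),\,m(1/5.99)\}-2\cdot10^{-6}>0 .
$$

Thus $m$ is a probability density.

**Step 3: A positive kernel.** The right side of (7) is the product of the characteristic functions of the uniform law on $[-1,1]$ and of the logistic density $g(x)=\kappa/(2+2\cosh\kappa x)$. Hence

$$
\int_0^\infty\phi_t(x)\,b(t)\,dt=\frac12\int_{x-1}^{x+1}g .
$$

Differentiating in $x$ gives

$$
k(x):=\int_0^\infty\phi_t(x)\frac{b(t)}t\,dt=\frac{g(x-1)-g(x+1)}{2x}>0,\qquad \int_{\mathbb R}x^2k(x)\,dx=\int_0^\infty b=1 .
$$

**Step 4: The bound.** Let $h(y)=F(y)-y$. Integration by parts and Fubini's theorem give

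$$
\int_0^\infty\Psi_F'\,m\,dt+m(0)\Psi_F(0)=\frac1M\sum_{a\in\mathcal A}\int(F(y)-a)^2k(y-a)\,dy=1+\frac1M\int(2hU+h^2V),
$$

where $V(y)=\sum_ak(y-a)$ and, by telescoping,

$$
U(y)=\sum_a(y-a)k(y-a)=\tfrac12\big(g(y-M)-g(y+M)\big).
$$

Pointwise, $2hU+h^2V\ge-U^2/V$, and $U^2/V$ is even. For $y\ge0$ we have $0\le U(y)\le g(y-M)/2$ and $V(y)\ge k(y-\alpha)$. Substitute $x=y-\alpha$, write $g_\pm=g(x\pm1)$, and extend the range of $x$ to $\mathbb R$:

$$
\int\frac{U^2}V\le\int_{\mathbb R}\frac{x\,g_-^2}{g_--g_+}\,dx
=\int_0^\infty x(g_--g_+)\,dx+2\int_0^\infty\frac{x\,g_-g_+}{g_--g_+}\,dx .
$$

The first term on the right is $\int x^2k=1$. For the second, use

$$
\frac1{g_+}-\frac1{g_-}=\frac4\kappa\sinh\kappa\,\sinh\kappa x,\qquad\int_0^\infty\frac{x\,dx}{\sinh\kappa x}=\frac{\pi^2}{4\kappa^2}.
$$

It equals $\pi^2/(8\kappa\sinh\kappa)$. This proves (4), and hence $\Delta_1(M)\le C_1$.

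**Step 5: Clipping is not optimal.** The denoiser $F_\varepsilon=F_{\rm box}+(\varepsilon/\pi)\sin(\pi F_{\rm box})$ is floor-free. By (1),

$$
\Psi_{F_\varepsilon}'=\Psi_{\rm box}'+\varepsilon A+\varepsilon^2B,
$$

where $A$ and $B$ are bounded on $(0,\infty)$ and do not depend on $\varepsilon$. Dominated convergence gives $A(0+)=-2(1-1/M)\le-1$. Choose $t_0$ such that $A\le-1/2$ on $(0,t_0]$. By (2), $\Psi'_{\rm box}\le1-1/M$ everywhere, and $\Psi_{\rm box}'\le\Psi'_{\rm box}(t_0)<1-1/M$ on $[t_0,\infty)$. For small $\varepsilon>0$ we therefore have $\sup\Psi_{F_\varepsilon}'<1-1/M$. ∎

## Appendix B: Proof of Lemma 4

Hats denote Laplace transforms. Let $B(z)=\prod_j(\mu_j-z)/(\mu_j+z)$, which has modulus $1$ on the imaginary axis.

*(a)* Let $w$ be a unit vector orthogonal to $\mathcal E$. Then $\hat w$ vanishes at each $\mu_j$. By the Paley–Wiener theorem, $\hat w=B\hat q$ for a unit vector $q\in L^2(0,\infty)$. Put $\rho=\sum\mu_j^{-3}$. Since $B(\mathrm i\omega)=\exp(-2\mathrm i\sum_j\arctan(\omega/\mu_j))$,

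$$
|B(\mathrm i\omega)-e^{-\mathrm i\tau\omega}|\le\min\{2,\rho|\omega|^3\}.
$$

The function with transform $e^{-\tau z}\hat q(z)$ is supported in $[\tau,\infty)$, so it is orthogonal to $\psi$. Also, $|\hat\psi(\mathrm i\omega)|\le V/|\omega|$. Plancherel's theorem and Cauchy–Schwarz give

$$
|\langle\psi,w\rangle|^2\le\frac{V^2}{2\pi}\int_{\mathbb R}\frac{\min\{4,\rho^2\omega^6\}}{\omega^2}\,d\omega\le CV^2\rho^{1/3}.
$$

*(b)* For $f\in\mathcal E$, the function $z\mapsto(\hat f/B)(-z)$ is a polynomial of degree less than $m$ divided by $\prod_j(z+\mu_j)$. It is thus the transform of an element of $\mathcal E$, whose norm is $\|f\|$ by Plancherel's theorem. Cauchy–Schwarz yields

$$
|\hat f(z)|\le\frac{|B(z)|\,\|f\|}{\sqrt{2\delta}}\qquad\text{for }\operatorname{Re}z=-\delta<0. \tag{8}
$$

Multiply by $|z+\mu_j|$ and let $z\to-\mu_j$.

*(c)* Choose $\eta\in(0,1)$ with $(1-\eta)^{-2}=1+\varepsilon/2$. Let $\Gamma$ be the contour $z=-\delta+\mathrm i\omega$, where $\delta=\eta(1+|\omega|)$ and $\omega\in\mathbb R$. All poles $-\mu_j$ lie to its left. On $\Gamma$,

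$$
|z+\mu_j|\ge\frac{\mu_j-\eta}{\sqrt{1+\eta^2}}\ge(1-\eta)\mu_j,
$$

and therefore

$$
|B(z)|^2=\prod_j\Big(1+\frac{4\mu_j\delta}{|z+\mu_j|^2}\Big)\le e^{2\delta(1+\varepsilon/2)\tau}.
$$

Let $x\ge\max\{1,(1+\varepsilon)\tau\}$, so that $x-(1+\varepsilon/2)\tau\ge\varepsilon x/4$. Inserting (8) into $f(x)=\frac1{2\pi\mathrm i}\int_\Gamma e^{zx}\hat f(z)\,dz$ gives

$$
|f(x)|\le Ce^{-\eta\varepsilon x/4}\|f\|. \tag{9}
$$

If $x$ is also large in terms of $\varepsilon$, integrating the square of (9) shows that $\int_x^\infty f^2\le\|f\|^2/2$. Then $\|f\|^2\le2x\max_{[0,x]}f^2$. Substituting this into (9) proves the claim. ∎

## Appendix C: Proof of Theorem 2, Construction

Fix $\varepsilon\in(0,1/4)$ and put

$$
T=T_d(\log M),\qquad s^2=(1-\varepsilon)T,\qquad D=(K-2\varepsilon)s .
$$

Then $T\to\infty$ and $T=O(\log\log M)$. We first build a floor-free scalar denoiser $f$ such that, for large $M$,

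$$
G_f(t)\ge Dt\quad\text{and}\quad G_f'(t)\ge D\qquad\text{for all }t\ge s^2. \tag{10}
$$

We then use the fields $w_n$ to repair the range $t<s^2$.

**Step 1: An edge profile.** The function $u_*=\phi/Q$ describes the edge of the hypercube posterior mean in [1, Sec. III-C]. It is convex, with $0<u_*'<1$ [18], and $u_*(x)\ge\max\{0,x\}$. Moreover, $\mathbb Eu_*(Z)=\int u_*^2Q=K$.

Take the maximum of $0$, $x$, and finitely many tangent lines of $u_*$, and convolve it with a narrow, even, smooth bump. By monotone convergence, enough tangents give a smooth convex function $u$ with the following properties. For some $R$, it vanishes on $(-\infty,-R]$ and equals $x$ on $[R,\infty)$. In addition,

$$
\mathbb Eu(Z)\ge K-\varepsilon,\qquad 2\,\mathbb Eu(Z)-\int u^2Q\ge K-\varepsilon .
$$

Let $H(x)=\int_{-\infty}^xu^2$, and define

$$
e(x,r)=\mathbb E\big[(2ru'-u^2)(\sqrt rZ-x)\big],\qquad 
\gamma(r)=\int_0^\infty e(x,r)\,dx=\mathbb E\big[(2ru-H)(\sqrt rZ)\big].
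$$

Then $\gamma(1)\ge K-\varepsilon$. For $r\ge1$, the heat equation and the inequalities $u\ge0$, $u'\le1$, $u''\ge0$ give

$$
\gamma'(r)=\mathbb E\big[(2u+ru''-uu')(\sqrt rZ)\big]\ge\mathbb Eu(\sqrt rZ)\ge\mathbb Eu(Z)\ge K-\varepsilon .
$$

**Step 2: The scalar denoiser.** Let

$$
f_1(y)=y-s\,u\Big(\frac{y-\alpha}s\Big)+s\,u\Big(\frac{-y-\alpha}s\Big).
$$

For large $M$, the two corrections have disjoint supports. Stein's identity then gives

$$
G_{f_1}(s^2r)=2s^2\sum_{j=0}^{M-1}e(2j/s,r).
$$

Fix $A>1$. The functions $e$, $\partial_re$, and their $x$-derivatives have Gaussian decay as $x\to\infty$, uniformly for $r\in[1,A^2]$. Comparing the sums with integrals gives, uniformly on this range,

$$
G_{f_1}(s^2)=s^3(\gamma(1)+o(1)),\qquad G_{f_1}'(s^2r)=s(\gamma'(r)+o(1)). \tag{11}
$$

We next record a perturbation bound. If two scalar denoisers $g$ and $\tilde g$ differ by $v=\tilde g-g$, then

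$$
G_g(t)-G_{\tilde g}(t)=\int v(y)\sum_a\big(g(y)+\tilde g(y)-2a\big)\phi_t(y-a)\,dy .
$$

Suppose that both are within $Cs$ of the identity on the support of $v$. Then, for $t\ge s^2$, the sum over $a$ is $O(\sqrt t)$ and its $t$-derivative is $O(1/\sqrt t)$. Hence

$$
|G_g-G_{\tilde g}|\le C\sqrt t\,\|v\|_{L^1},\qquad |G_g'-G_{\tilde g}'|\le C\|v\|_{L^1}/\sqrt t\qquad(t\ge s^2). \tag{12}
$$

Since $\|f_1-F_{\rm box}\|_{L^1}\le Cs^2$, (3) and (12) give $G_{f_1}'(t)\ge(0.4A-C)s$ for $t\ge A^2s^2$, with $C$ independent of $A$. Choose $A$ so that this is at least $Ks$.

To make the denoiser floor-free, take a smooth $\zeta$ supported in $[-1,1]$ with $\zeta(0)=1$, and set

$$
f(y)=f_1(y)-\sum_{a\in\mathcal A}(f_1(a)-a)\,\zeta\big(s(y-a)\big).
$$

Only $O(s)$ terms are nonzero. Each has height $O(s)$ and width $2/s$, so $\|f-f_1\|_{L^1}\le Cs$. By (12), this changes $G(s^2)$ by $O(s^2)$ and changes $G'$ by $O(1)$ on $[s^2,\infty)$. Thus $G_f(s^2)\ge Ds^2$ and $G_f'\ge D$ on $[s^2,\infty)$, which proves (10).

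Write $h(y)=f(y)-y$. Each derivative of $h$ of fixed order at least one is bounded by a power of $s$. We also have the following property.

> $(*)$ For every real $z$, at most $C(s+|z|)$ symbols $a\in\mathcal A$ have $a+z\in\operatorname{supp}h$, and $|h(a+z)|\le C(s+|z|)$.

**Step 3: The required correction.** Let $\chi$ be a translate of a fixed smooth nondecreasing function, with $\chi=0$ on $[0,s^2]$ and $\chi=1$ on $[s^2+1,\infty)$. Define

$$
\theta(t)=(1-\chi(t))\big(D-G_f(t)/t\big).
$$

By (10), for all $t>0$,

$$
(G_f+t\theta)'=(1-\chi)D+\chi G_f'+\chi'\,(G_f-Dt)\ge D. \tag{13}
$$

We have $G_f(t)=-\sum_a\mathbb E[(2th'+h^2)(a+\sqrt tZ)]$. By the heat equation and $(*)$, the first four derivatives of $G_f$ are bounded by $T^C$ on $[0,T]$. Since $G_f(t)/t=\int_0^1G_f'(xt)\,dx$, the function $\theta$ and its first three derivatives are bounded by $T^C$ as well.

**Step 4: Approximation by exponentials.** Let $\psi(t)=e^{t/T}\theta''(t)$ for $t\ge0$, and $\psi(t)=0$ for $t<0$. This function is supported in $[0,s^2+1]$ and has total variation at most $T^C$.

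Apply Lemma 4 with the exponents $\lambda_n-1/T$ for $n\in\mathcal S_d\cap(n_0,n_1]$, where

$$
n_0=T^{C'},\qquad n_1=\frac{\log M}{(\log\log M)^2},
$$

and $C'$ is a large constant. We have $T_d(n_0)=O(\log T)$. The counting results in Section III-B give $T_d(n_1)\sim T$. Thus $\tau\ge(1-o(1))T\ge s^2+1$.

By part (a), the orthogonal projection $\tilde\psi=\sum c_ne^{-(\lambda_n-1/T)t}$ of $\psi$ satisfies

$$
\|\psi-\tilde\psi\|\le T^Cn_0^{-1/3}\le T^{-2}
$$

once $C'$ is large enough. By part (b), $\sum|c_n|\le T^Cn_1^2(2n_1)^{n_1}=M^{o(1)}$.

Put $a_n=c_n/\lambda_n^2$ and $\tilde\theta=\sum a_ne^{-\lambda_nt}$. Then $\theta''-\tilde\theta''=e^{-t/T}(\psi-\tilde\psi)$. Integrating from infinity gives

$$
|\theta'-\tilde\theta'|\le T^{-3/2}e^{-t/T},\qquad|\theta-\tilde\theta|\le T^{-1/2}e^{-t/T}.
$$

Consequently,

$$
\sup_{t>0}\big|(t\theta)'-(t\tilde\theta)'\big|\le2T^{-1/2}. \tag{14}
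$$

**Step 5: The joint denoiser.** Let $w=\sum a_nw_n$ and

$$
F(y)=\big(f(y_1),\dots,f(y_d)\big)+w(y)/M .
$$

This map is bounded, smooth, Lipschitz, and floor-free. Applying $h$ entrywise and using (5), we get

$$
G_F(t)=G_f(t)+t\tilde\theta(t)-\frac2d\,\mathbb E[h(Y)\cdot w(Y)]-\frac1{dM}\,\mathbb E|w(Y)|^2 .
$$

We show that the last two terms have $t$-derivatives $o(1)$, uniformly in $t$. The field $w$ and its first two derivatives are bounded by $M^{o(1)}$. We use the two identities

$$
\frac{d}{dt}\,\mathbb E\,\varphi(Y)=\tfrac12\,\mathbb E\,\nabla^2\varphi(Y)=\tfrac1{2t}\,\mathbb E\big[\varphi(Y)(|Z|^2-d)\big].
$$

- For the term with $|w|^2$, the first identity gives the bound $M^{-1+o(1)}$.
- For the term with $h\cdot w$ and $t\le\sqrt M$, the first identity and $(*)$ give $M^{-1+o(1)}(s^2+t)\le M^{-1/2+o(1)}$.
- For the term with $h\cdot w$ and $t\ge\sqrt M$, the second identity gives $M^{o(1)}(s+\sqrt t)/t\le M^{-1/4+o(1)}$.

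Together with (13) and (14), this yields $\Delta(F)\ge(K-2\varepsilon)\sqrt{(1-\varepsilon)T}-o(1)$. Since $\varepsilon$ is arbitrary, the lower bound follows. ∎

## Appendix D: Proof of Theorem 2, Converse

Fix $\varepsilon\in(0,1)$ and put $L=(1+\varepsilon)T_d(\log M)+1$. Let $F$ be floor-free, and write $G=G_F$ and $h(y)=F(y)-y$. We may assume $\Delta(F)\ge0$. Then $G$ is nondecreasing, $G(0)=0$, and $G(L)\ge\Delta(F)L$. It suffices to prove

$$
G(L)\le(K+o(1))L^{3/2}. \tag{15}
$$

**Step 1: Splitting the gain.** Let $P_t(y)=\sum_{a\in\mathcal A^d}\phi_t(y-a)$. Let $\Theta_t$ be the same sum over all vectors with odd integer entries, and put $\bar P_t=\Theta_t-P_t$. Poisson summation gives

$$
\Theta_t(y)=2^{-d}\sum_{\xi\in\mathbb Z^d}e^{-\pi^2|\xi|^2t/2}\cos\big(\pi\xi\cdot(y-\mathbf 1)\big). \tag{16}
$$

In particular, $\Theta_L\to2^{-d}$ uniformly. Let $\nu$ be Lebesgue measure divided by $dM^{d-1}$. Expanding the square in $\Psi_F$ gives

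$$
G(t)=2t\,\ell(t)-q(t),\qquad \ell(t)=\int h\cdot\nabla P_t\,d\nu,\qquad q(t)=\int|h|^2P_t\,d\nu. \tag{17}
$$

Write $q=q(L)$ and $\chi=P_L/\Theta_L\in(0,1)$. We split $\nabla P_t$ into an interior part $\chi\nabla\Theta_t$ and an edge part

$$
E_t=\nabla P_t-\chi\nabla\Theta_t=(1-\chi)\nabla P_t-\chi\nabla\bar P_t .
$$

**Step 2: A rough bound on the edge part.** For $1\le t\le L$ we have $\phi_t\le L^{d/2}\phi_L$, and hence $|\nabla\phi_t|^2/\phi_L\le CL^{d+1}\phi_{2L}$. By Cauchy–Schwarz, $|\nabla P_t|^2\le CL^{d+1}P_LP_{2L}$. The same holds with $\bar P$ in place of $P$. Therefore

$$
|E_t|^2/P_L\le CL^{d+1}\big(\bar P_LP_{2L}+P_L\bar P_{2L}\big).
$$

Each of the two products has Lebesgue integral $\sum\phi_{3L}(a-a')$, where $a\in\mathcal A^d$ and $a'$ ranges over the odd vectors outside $\mathcal A^d$. At most $M^{d-1}\|x\|_1$ such pairs have $a-a'=x$, so this sum is at most $CM^{d-1}\sqrt L$. Thus

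$$
\int|E_t|^2/P_L\,d\nu\le CL^{d+2}\qquad(1\le t\le L). \tag{18}
$$

**Step 3: A sharp bound at $t=L$.** Let $p_t,\bar p_t,\vartheta_t$ be the one-dimensional versions of $P_t,\bar P_t,\Theta_t$. We have $E_L=P_L\nabla\log\chi$, and both $P_L$ and $\chi$ are products over coordinates. Since $\int p_L=M$,

$$
J:=\int\frac{|E_L|^2}{P_L}\,d\nu=2\int_0^\infty\frac{(p_L'\bar p_L-p_L\bar p_L')^2}{p_L\vartheta_L^2}\,dy .
$$

Substitute $y=M+\sqrt L\,x$. For fixed $x$, convergence of Riemann sums gives

$$
p_L\to\tfrac12Q(x),\quad \bar p_L\to\tfrac12(1-Q(x)),\quad \sqrt L\,p_L'\to-\tfrac12\phi(x),\quad \sqrt L\,\bar p_L'\to\tfrac12\phi(x).
$$

So $L$ times the integrand tends to $\phi(x)^2/(2Q(x))$.

Cauchy–Schwarz gives $L(p_L')^2\le Cp_Lp_{2L}$, and likewise for $\bar p$. Hence $L$ times the integrand is at most $C(\bar p_Lp_{2L}+p_L\bar p_{2L})$. All four factors are bounded. The factors $p_L,p_{2L}$ are $O(e^{-x^2/8})$ for $y\ge M$, and the factors $\bar p_L,\bar p_{2L}$ are $O(e^{-x^2/8})$ for $0\le y\le M$. Dominated convergence now yields

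$$
J=(K+o(1))/\sqrt L. \tag{19}
$$

**Step 4: The interior part is negligible at $t=L$.** Let $\Theta_t^\circ$ consist of the terms of (16) with $|\xi|^2\le\log M$, and define

$$
\theta(t)=\int\chi\,h\cdot\nabla\Theta_t^\circ\,d\nu .
$$

This is a linear combination of the functions $e^{-\lambda_nt}$ with $n\in\mathcal S_d$ and $n\le\log M$.

For $t\ge1$ we have $|\nabla\Theta_t-\nabla\Theta_t^\circ|\le C/M$. Also, $\int\chi|h|\,d\nu\le C\int|h|P_L\,d\nu\le C\sqrt{Mq}$. The omitted frequencies therefore contribute at most $C\sqrt{q/M}$ to $\ell(t)$. By (18), (19), and Cauchy–Schwarz,

$$
\max_{[1,L]}|\ell-\theta|\le L^C\sqrt q,\qquad |\ell(L)-\theta(L)|\le\big((K+o(1))\,q/\sqrt L\big)^{1/2}. \tag{20}
$$

We now use the monotonicity of $G$. On $[1,L]$ we have $0\le G(t)\le G(L)$ and $q(t)\le L^{d/2}q$. By (17) and (20),

$$
\max_{[1,L]}|\theta|\le L^C\big(G(L)+q+1\big).
$$

Apply Lemma 4(c) to $\theta(1+\cdot)$, with $\tau=T_d(\log M)$ and $x=L-1$. The factor $e^{-c_\varepsilon(L-1)}$ dominates every power of $L$, so

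$$
2L|\theta(L)|\le o(1)\big(G(L)+q+1\big).
$$

**Step 5: Conclusion.** Inserting this bound and (20) into (17) gives

$$
(1-o(1))\,G(L)\le2\big((K+o(1))L^{3/2}q\big)^{1/2}-(1-o(1))\,q+o(1).
$$

Maximizing the right side over $q\ge0$ proves (15). Hence $\Delta_d(M)\le(K+o(1))\sqrt L$. Since $\varepsilon$ is arbitrary, the proof is complete. ∎
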